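\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Worst-case Redundancy of Optimal Binary AIFV-$m$ Codes:\\
$1/m$ up to Ten Code Trees and about $0.0918$ Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary AIFV-$m$ code is a lossless code that switches among $m$ code trees and has a decoding delay of at most $m$ bits. Hu, Yamamoto and Honda conjectured that the worst-case redundancy of the optimal code, over memoryless sources with finite alphabets, is $1/m$. The conjecture is known to hold for $m\le5$ and to fail for $m=12$. This paper shows that it holds if and only if $m\le10$. For $m=11$ and $m=12$, the worst-case redundancy equals an explicit constant $R_*=0.09184\ldots$, which is approached by sources with one dominant symbol and a geometric tail. For every $m\ge13$, it lies between $R_*-5\cdot10^{-5}$ and $R_*$.
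\end{abstract}

\section{Introduction}
The Huffman code is optimal among uniquely decodable codes that use one code tree, but its redundancy can be arbitrarily close to one bit per symbol. Almost Instantaneous Fixed-to-Variable length (AIFV) codes \cite{YTH} reduce this loss by placing source symbols on internal nodes and switching among several trees. Hu, Yamamoto and Honda \cite{HYH} introduced binary AIFV-$m$ codes, which have $m$ trees. They proved that the worst-case redundancy $R_m$ of the optimal code is at least $1/m$, with equality for $m\le4$, and they conjectured equality for all $m$.

Fujita, Iwata and Yamamoto \cite{FIY} confirmed the conjecture for $m=5$. Nakamura, Ueda, Iwata and Yamamoto \cite{NUIY} then reported a counterexample for $m=12$. To our knowledge, no upper bound on $R_m$ below $1/5$ has been published for any $m$. This leaves two questions: where the law $1/m$ stops, and what replaces it.

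We address both. First, we prove that $R_m\le\max\{1/m,R_*\}$ for every $m\ge6$, where $R_*=0.09184\ldots$ is given in closed form. Since $1/11<R_*<1/10$, the conjecture is true for all $m\le10$. Second, we show that the constant is sharp: $R_{11}=R_{12}=R_*$. For $m\ge13$ we do not determine $R_m$ exactly, but we prove that $R_m>R_*-5\cdot10^{-5}$. Thus all trees beyond the eleventh, taken together, improve the worst case by less than $5\cdot10^{-5}$ bits.

Section \ref{sec:pre} recalls the codes and the known bounds. Section \ref{sec:con} gives two constructions of code trees. The theorems are stated in Section \ref{sec:res} and proved in Section \ref{sec:proofs}. Section \ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}
A source is a distribution $P$ with positive probabilities on a finite alphabet of at least two symbols. Its entropy is $H(P)$ and its largest probability is $p_{\max}$. We write $\log$ for $\log_2$ and $h$ for the binary entropy function.

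\subsection{Binary AIFV-$m$ codes}
We use the definition of \cite{HYH}. A code tree is a finite binary tree with three kinds of nodes.
\begin{enumerate}
\item A \emph{complete node} has two children and carries no symbol.
\item A \emph{slave-0} (\emph{slave-1}) \emph{node} carries no symbol and has one child, reached by $0$ (by $1$).
\item A \emph{master node} $u$ carries one symbol. It has degree $0$ if it is a leaf. It has degree $i\ge1$ if its only child is $u0$, the nodes $u0,\dots,u0^i$ are slave-0 nodes, and $u0^{i+1}$ is not a slave-0 node.
\end{enumerate}
Each symbol occurs exactly once. Every code tree has \emph{type} $0$, and it has \emph{type} $j\ge1$ if $0^j$ is a slave-1 node. An AIFV-$m$ code is a tuple $(T_0,\dots,T_{m-1})$ in which $T_j$ has type $j$ and all degrees are less than $m$. Encoding starts with $T_0$, and a symbol at a master node of degree $i$ is followed by $T_i$.

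Every tree has a leaf, so the sequence of trees is a Markov chain with a unique stationary distribution $\pi$. The average code length is $L=\sum_j\pi_jL_{T_j}$, where $L_T$ is the mean depth of a symbol in $T$. Let $r_m(P)$ be the minimum of $L-H(P)$ over AIFV-$m$ codes, and let $R_m=\sup_Pr_m(P)$.

\subsection{Prices of master nodes}
Fix nonnegative \emph{prices} $c_0=0,c_1,c_2,\dots$. The \emph{cost} and the \emph{excess} of a tree are
\[
C(T)=\sum_zP(z)\bigl(\mathrm{depth}(z)+c_{\deg z}\bigr),\qquad \varphi(T)=C(T)-H(P).
\]
For a tree on a subset of the alphabet, both refer to the conditional distribution. This cost underlies the algorithms that construct optimal codes \cite{YTH,YI}, and the next lemma is the standard duality behind them; see also \cite{GP}.

\begin{lemma}\label{lem:price}
Every code satisfies $L=\sum_j\pi_j(C(T_j)-c_j)$. In particular, $L\le\lambda$ if $C(T_j)\le\lambda+c_j$ for every tree reachable from $T_0$.
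\end{lemma}
\begin{proof}
In the stationary chain, a node of degree $i$ is used with probability $\pi_i$. Hence $\sum_j\pi_jC(T_j)=L+\sum_i\pi_ic_i$.
\end{proof}
Unreachable trees need not be specified, since any prefix code placed below $0^j1$ gives a tree of type $j$.

\subsection{Known redundancy bounds}
\begin{theorem}[\cite{HYH}; \cite{FIY} for $m=5$]\label{thm:known}
For every $m\ge2$ we have $R_m\ge1/m$. Equality holds for $2\le m\le5$.
\end{theorem}
We also use Gallager's constant $\sigma=1-\log e+\log\log e=0.086071\ldots$ \cite{Gal}. For $\lambda>0$,
\begin{equation}\label{eq:sigma}
\max_{\theta>0}\,(1+\log\theta-\lambda\theta)=\sigma-\log\lambda .
\end{equation}

\section{Two constructions of code trees}\label{sec:con}
In this section, $\hat c_0=1$ and $\hat c_i=c_i$ for $i\ge1$.

\subsection{Run-length trees}\label{sec:run}
These trees follow the construction used in \cite{HYH} for $p_{\max}\to1$. There the unlikely symbols are placed in a Huffman tree, whereas we allow them to use master nodes.

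Let a symbol $a$ have probability $p=1-\eps$, and let $S$ be a tree for the other symbols whose root is not a slave node. For $k\ge2$, the \emph{run-length trees of order $k$} are as follows.
\begin{itemize}
\item $T_0$ has $a$ at the root with degree $k-1$, and $S$ at $0^k$.
\item $T_1$ has $a$ at the leaf $1$, and $S$ at $01$.
\item For $2\le j\le k$, $T_j$ has $a$ at the root with degree $j-1$, and $S$ at $0^j1$.
\end{itemize}
The tree $T_k$ is needed only if $S$ uses degree $k$. Put $N_j=1+p+\dots+p^{j-1}$ and
\begin{equation}\label{eq:run}
L_k=\frac{k+p}{N_k}-p,\qquad c_j=1+j-(k+p)\frac{N_j}{N_k}\quad(1\le j\le k).
\end{equation}
Substitution gives $c_k=\eps$ and
\begin{equation}\label{eq:bell}
L_k=pc_{k-1}+k\eps,\qquad L_k+c_j=p\hat c_{j-1}+(j+1)\eps\quad(1\le j\le k).
\end{equation}
By Lemma \ref{lem:price}, if $S$ has no degree above $k$, the average code length is $L_k+\eps C(S)$.

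Let $p_k=1-\eps_k$ be the root in $(0,1)$ of $p^k(k+p)=N_k$. It is unique because $p^{-k}N_k$ decreases in $p$. The differences
\begin{equation}\label{eq:diff}
d_j=\hat c_{j-1}-c_j=(L_k+p)p^{j-1}-1\qquad(1\le j\le k)
\end{equation}
decrease in $j$, and they are all nonnegative when $\eps\le\eps_{k-1}$. At $\eps=\eps_k$, the orders $k$ and $k+1$ have the same prices $c_1,\dots,c_k$, and $L_k=L_{k+1}=p^{-k}-p$ and $c_{k+1}=c_k$.

\subsection{Regular trees and change of type}
\begin{definition}
A \emph{regular tree} is one of the following: a leaf; the \emph{join} of two regular trees under a complete root; or a \emph{cap of degree $i\ge1$}, which has a symbol $x$ at a root of degree $i$ and a regular tree $S$ at $0^{i+1}$. Put $b_t=2^{-\lfloor t/2\rfloor}$. A regular tree is \emph{light} if each of its caps satisfies $P(S)\le b_{i+2}(P(x)+P(S))$.
\end{definition}
Here $P(S)$ is the total probability in $S$. We also call it the weight of $S$, or of its root.

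\begin{lemma}\label{lem:type}
Let $T$ be a light regular tree. Let $u$ be a non-slave node of depth $d$ and weight $w$, let $t\ge0$, and let $j=d+t\ge1$. Assume that $c_i\le b_{i+1}$ for $1\le i<t$, and that either $t=0$ or $T$ has a leaf of depth greater than $j$. Then there is a tree of type $j$ and cost at most $C(T)+wb_t$, each of whose degrees occurs in $T$ or is less than $j$.

If $t\ge1$ and $u$ carries a symbol $x$ with degree $i$, the increase in cost is at most
\begin{equation}\label{eq:fine}
P(x)\hat c_{t-1}\ \ \text{if } i=0,\qquad
P(x)(\hat c_{t-1}-c_i)-(i-t)(w-P(x))\ \ \text{if } i\ge t.
\end{equation}
\end{lemma}
\begin{proof}
While $t\ge1$, move $u$ downwards as follows. From a complete node, go to the lighter child and decrease $t$ by $1$. From a cap of degree $i<t$, go to its subtree and decrease $t$ by $i+1$. Neither move increases $wb_t$, because $b_{t-1}/2\le b_t$ and $b_{i+2}b_{t-i-1}\le b_t$. When no move applies, exchange children so that the path to $u$ consists of zeros.

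If $t=0$, insert a slave-1 node at $u$. This costs $w$.

Otherwise $u$ carries a symbol $x$ of degree $i$, where $i=0$ or $i\ge t$. If $t\ge2$, give $x$ degree $t-1$. If $t=1$, make $u$ complete and move $x$ to the leaf $u1$. In both cases make $u0^t$ a slave-1 node. It remains to occupy the node $u0^t1$, which has depth $j+1$.

If $i\ge t$, move the subtree of the cap there. If $i=0$, move a deepest leaf $z$ of $T$ there, which does not increase its depth. Then contract the former parent of $z$ if it was complete, or turn the cap above $z$ into a leaf otherwise. This does not increase the cost. It also leaves the path to $u$ intact: the former parent of $z$ is deeper than $u$, and every cap on the path has $u$ in its subtree. We obtain \eqref{eq:fine}, and both expressions there are at most $wb_t$.
\end{proof}

Let $T_0$ be a light regular tree with largest degree $n$. We say that the price $c_j$ is \emph{covered} if $j>n$, or if some tree of type $j$ with degrees at most $n$ has cost at most $C(T_0)+c_j$. If all prices are covered and $n<m$, Lemma \ref{lem:price} gives
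\begin{equation}\label{eq:cover}
r_m(P)\le\varphi(T_0).
\end{equation}
For $1\le j\le n$, the tree $T_0$ has a leaf of depth greater than $j$. So the depth assumption of Lemma \ref{lem:type} holds whenever it is needed to cover a price.

\section{Worst-case redundancy of optimal binary AIFV-$m$ codes}\label{sec:res}
Let $p_*=p_6=0.959204\ldots$ be the root in $(0,1)$ of $p^6(6+p)=1+p+\dots+p^5$, and define
\begin{equation}\label{eq:R}
R_*=p_*^{-6}-p_*-h(p_*)+(1-p_*)\,\frac{2p_*-1-p_*h(p_*^5)}{p_*^6}=0.09184\ldots.
\end{equation}

\subsection{Upper bounds}
\begin{theorem}\label{thm:large}
If $p_{\max}\ge0.588$ and $m\ge6$, then $r_m(P)\le\max\{1/m,R_*\}$.
\end{theorem}

\begin{theorem}\label{thm:small}
If $p_{\max}\le0.588$, then $r_m(P)<1/7$ for $m=6,7$, and $r_m(P)\le\sigma+0.0057<R_*$ for $m\ge8$.
\end{theorem}

\subsection{Extremal sources}
Put $\eta=1-p_*^5=0.18799\ldots$. Define truncated geometric distributions by $Q_0=(1)$ and $Q_n=(1-\eta,\ \eta Q_{n-1})$, and let $P_n=(p_*,\ (1-p_*)Q_n)$.

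\begin{theorem}\label{thm:lower}
For $m=11,12$ we have $\liminf_nr_m(P_n)\ge R_*$. For every $m\ge13$ we have $\liminf_nr_m(P_n)>R_*-5\cdot10^{-5}$.
\end{theorem}

Theorems \ref{thm:known}--\ref{thm:lower} together give the main result.

\begin{corollary}\label{cor:main}
The worst-case redundancy of optimal binary AIFV-$m$ codes satisfies
\[
R_m=\frac1m\quad(2\le m\le10),\qquad R_{11}=R_{12}=R_*,\qquad
R_*-5\cdot10^{-5}<R_m\le R_*\quad(m\ge13).
\]
In particular, $R_m=1/m$ if and only if $m\le10$.
\end{corollary}

The conjecture in \cite{HYH} rested on the assumption that the worst case occurs as $p_{\max}\to1$. For $m\ge11$, sources with $p_{\max}\approx0.959$ are worse than this limit.

\section{Proofs of Theorems \ref{thm:large}--\ref{thm:lower}}\label{sec:proofs}
We first prepare three lemmas that produce a single tree of small excess. Their starting point is the familiar rounding of ideal code lengths up or down subject to Kraft's inequality, as in generalized Shannon codes \cite{DS}. The part of the tree that the rounding leaves unfilled is collected in one block. All numerical claims below are evaluations of explicit elementary functions at finitely many stated points.

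Call \emph{sizes} $s(z)\in\{1,\frac12,\frac14,\dots\}$ \emph{$\theta$-admissible} if every \emph{density} $v(z)=P(z)/(\theta s(z))$ lies in $[\frac12,1]$. We will often use the following fact. If powers of two, each at most a power of two $s$, are added in decreasing order, then the partial sums meet every multiple of $s$ up to the total.

\begin{definition}
A \emph{splitting} of $P$ consists of $\theta\in[1,2]$ and $\theta$-admissible sizes of one of two kinds. In an \emph{exact} splitting, the sizes sum to $1$. An \emph{inexact} splitting has a symbol $x$ of size $s\le\frac12$ and density $1$, and a nonempty set $G\not\ni x$ of total size less than $s$, such that all other symbols have total size $1-2s$. We call $\{x\}\cup G$ the \emph{block} and the other symbols \emph{outer}, and we write
\[
p=P(x)=\theta s,\qquad y=P(G)/p<1 .
\]
\end{definition}

\begin{lemma}\label{lem:split}
Every distribution has a splitting. If it has $\theta_1$-admissible sizes with sum at most $1$, where $\theta_1\le2$, then it has a splitting with $\theta\le\theta_1$.
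\end{lemma}
\begin{proof}
Any $2$-admissible sizes have sum at most $1$, so it suffices to prove the second claim. Decrease $\theta$ from $\theta_1$, and double the sizes of symbols of density $1$ one at a time. Stop when the sum $\Sigma$ of the sizes equals $1$, or when doubling the size $s$ of some symbol $x$ would make it exceed $1$. Admissibility is preserved, and $1\le\theta\Sigma\le\theta$.

In the second case, $0<1-\Sigma<s$. The sizes smaller than $s$ then have a sum congruent to $s-(1-\Sigma)$ modulo $s$. Add them in decreasing order, and let $G$ consist of the symbols that come after the last multiple of $s$.
\end{proof}

Given a splitting, make each outer symbol $z$ a leaf of depth $-\log s(z)$, and put the root of the block at depth $-\log 2s$. Kraft's equality holds, so this is possible. Take a regular tree $S$ for $G$. Code the block either as the join of $x$ and $S$, or as a cap of degree $j$ with symbol $x$ and subtree $S$. Put $B=1+y$ for the join and $B=c_j+(j+1)y$ for the cap. Finally, let $g(v)=v-1-v\log v$. This function is concave and vanishes at $\frac12$ and $1$.

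\begin{lemma}\label{lem:id}
The resulting tree $T$ satisfies
\begin{equation}\label{eq:id}
\varphi(T)=1+\log\theta-\theta-\Gamma+pE,
\end{equation}
where $\Gamma=\sum_{z\ \mathrm{outer}}\theta s(z)g(v(z))\ge0$ and $E=B-2y+y\log y+y\varphi(S)$. For an exact splitting, all symbols are outer and the term $pE$ is absent.
\end{lemma}
\begin{proof}
An outer symbol $z$ contributes
\[
P(z)\log\frac{P(z)}{s(z)}=P(z)(1+\log\theta)-\theta s(z)-\theta s(z)g(v(z)).
\]
The block contributes
\[
p(1+y)\log\frac p{2s}+p\bigl(B+y\log y+y\varphi(S)\bigr)=p(1+y)(1+\log\theta)-2\theta s+pE.
\]
Summing these gives \eqref{eq:id}.
\end{proof}

A \emph{price list} is a finite set $D$ of positive degrees with numbers $\bar c_j\ge0$ for $j\in D$. For a price list and a number $\Phi\ge0$, define
\begin{align*}
\psi(y)&=\min\Bigl\{1+y,\ \min_{j\in D}\bigl(\bar c_j+(j+1)y\bigr)\Bigr\},\\
J(y)&=(1+y)\log(1+y)-y\log y,\\
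\bar E(y)&=\psi(y)-2y+y\log y+y\Phi.
\end{align*}

\begin{lemma}\label{lem:univ}
Suppose that $c_j\le\bar c_j$ for $j\in D$, that $0\le\alpha/4\le\beta\le\alpha<4$, and that
\begin{equation}\label{eq:cond}
\psi-J\le\Phi\ \text{on }[0,1],\quad \sigma-\log(1-\tfrac\alpha4)\le\Phi,\quad
\bar E\le\alpha\ \text{on }[0,0.7],\quad \bar E\le\beta\ \text{on }[\tfrac14,0.7].
\end{equation}
Then the following hold, with regular trees whose positive degrees lie in $D$.
\begin{enumerate}
\item The block of every inexact splitting can be coded with $E\le\bar E(y)$ if $y<0.7$, and as a join with $E\le\max\{\alpha/4,\beta/2\}$ if $y\ge0.7$. Thus $E\le\alpha$ always, and $E\le\beta$ if $y\ge\frac14$.
\item Every distribution has a tree of excess at most $\Phi$.
\end{enumerate}
Each cap used has a degree that attains the minimum in $\psi(y)$ for its own ratio $y$.
\end{lemma}
\begin{proof}
We use induction on the number of symbols. A single symbol has excess $0$.

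For 1) with $y<0.7$, take $\varphi(S)\le\Phi$ and the option that attains $\psi(y)$.

For $y\ge0.7$, use the join. The sizes in $G$, divided by $s$, are $(1/y)$-admissible for the conditional distribution on $G$. So that distribution has a splitting with $u:=y\theta'\le1$. We mark its data by primes and code it by 1). Lemma \ref{lem:id} gives
\[
E\le(1-u+y\log u)+us'E',
\]
where the last term is absent for an exact splitting. The expression in parentheses is nonpositive, since $u\le1$ and $y>\ln2$. If $s'\le\frac14$, then $E\le\alpha/4$. If $s'=\frac12$, then $y'=2/\theta'-1\ge2y-1>\frac14$, and so $E\le\beta/2$.

For 2), take any splitting. If it is exact or $s\le\frac14$, then 1), \eqref{eq:id} and \eqref{eq:sigma} give excess at most $\sigma-\log(1-\alpha/4)$. If $s=\frac12$, the block is the whole alphabet, and the option that attains $\psi(y)$ has excess at most $(\psi(y)-J(y)+y\Phi)/(1+y)\le\Phi$.
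\end{proof}

\begin{table}[t]
\centering
\caption{Price lists and constants that satisfy \eqref{eq:cond}. A blank means that the degree is not in $D$.}\label{tab:rows}
\begin{tabular}{c|ccccccc|ccc|l}
Row&$\bar c_1$&$\bar c_2$&$\bar c_3$&$\bar c_4$&$\bar c_5$&$\bar c_6$&$\bar c_7$&$\Phi$&$\alpha$&$\beta$&Breakpoints of $\psi$\\\hline
1&1/2&&1/4&&1/8&&1/16&.184&.148&.092&1/2, 1/8, 1/16, 1/32\\
2&.38&&.145&&.056&&.022&.101&.039&.0151&.62, .1175, .0445, .017\\
3&.5&.28&&.14&&.07&&.123&.091&.062&.5, .22, .07, .035\\
4&.42&.21&&.105&&.0525&&.106&.053&.026&.58, .21, .0525, .02625\\
5&1/2&1/4&5/32&&5/64&&5/128&.123&.062&.062&1/2, 1/4, 3/32, 5/128, 5/256\\
6&.412&&.212&&.123&&&.132&.123&.123&.588, .1, .0445\\
7&.42&&&.18&&&&.18&.18&.18&.58, .08
\end{tabular}
\end{table}

Table \ref{tab:rows} lists the instances we need. Both $\psi-J$ and $\bar E$ are convex between breakpoints of $\psi$. Hence \eqref{eq:cond} is verified by evaluation at the listed breakpoints and at $0,\frac14,0.7,1$. We note four further facts.
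\begin{itemize}
\item[(F1)] Row 1 remains valid when degree $7$ is deleted.
\item[(F2)] Every convex combination of Rows 1 and 2, or of Rows 3 and 4, is valid. Along such a segment, the breakpoints and the values of $\psi$ at the test points vary linearly, and $-J$, $y\log y$ and $-\log(1-\alpha/4)$ are convex. The product $y\Phi$ is also convex, except at the breakpoint $y=1-\bar c_1$. There $|d\Phi/dy|\le0.7$, so $y\log y+y\Phi$ is convex.
\item[(F3)] The trees obtained from all these lists are light. Indeed, degrees of at least $2$, $4$ and $6$ are chosen only for $y\le\frac14$, $y\le0.08$ and $y\le0.035$, respectively.
\item[(F4)] Any price list satisfies \eqref{eq:cond} with $\Phi=\max\{0.2,\max_{[0,1]}(\psi-J)\}$ and $\alpha=\beta=3\Phi/2$. Indeed, $\bar E\le\psi-J+y\Phi$ for $y\le\frac12$, and $\bar E\le y\Phi-g(y)$ for $y\ge\frac12$. Moreover $\Phi\le1$, and $\sigma-\log(1-3\Phi/8)\le\Phi$ holds on $[0.2,1]$ by convexity.
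\end{itemize}

We now turn to sources with a dominant symbol.

\begin{proof}[Proof of Theorem \ref{thm:large}]
Let $a$ have probability $p=p_{\max}=1-\eps$. Let $S$ be the tree for the other symbols given by Lemma \ref{lem:univ}, with the price list specified below. A code of average length at most $\lambda+\eps C(S)$ has redundancy at most
\begin{equation}\label{eq:dom}
\lambda-h(\eps)+\eps\Phi.
\end{equation}

\emph{Case 1: $0.358\le\eps\le0.412$.} Put $\lambda=\min\{1,L_2\}$, where $L_2=(2-p^2)/(1+p)$. Set $c_{1+t}=1-\lambda+\eps b_t$ for $0\le t\le4$. These prices obey Row 6. Lemma \ref{lem:type}, applied at the root of $S$ in the join of $a$ and $S$, gives the required trees of types $j\le5$ with cost at most $\lambda+\eps C(S)+c_j$.

If $\lambda=1$, let $T_0$ be this join. Otherwise $c_1=p/(1+p)$, and we take the run-length tree $T_0$ of order $2$. Either way, $C(T_0)=\lambda+\eps C(S)$. The bound \eqref{eq:dom} is convex on each side of $\eps=(3-\sqrt5)/2$. At this point and at both ends it is below $0.0911$.

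\emph{Case 2: $0.28\le\eps\le0.358$.} Use the run-length trees $T_0,T_1,T_2$ of order $2$, so that $c_1=p/(1+p)\le0.42$. Lemma \ref{lem:type} at the root of $S$ covers $c_3=\eps$ and $c_4=\eps/2$, so Row 7 applies. The convex function $L_2-h(\eps)+0.18\eps$ is below $0.0905$ at both ends.

\emph{Case 3: $\eps\le0.28$.} Let $K=\min\{m,11\}$. Use order $2$ on $[\eps_2,0.28]$, order $k$ on $[\eps_k,\eps_{k-1}]$ for $2<k<K$, and order $K$ on $(0,\eps_{K-1}]$. Take the prices \eqref{eq:run}, and let $D=\{1,\dots,k'\}$ with $k'=\min\{k,K-1\}$. The breakpoints of $\psi$ are the numbers $d_j$ of \eqref{eq:diff}. By (F4), the redundancy is at most $U(\eps)=L_k-h(\eps)+\eps\Phi(\eps)$, where
\begin{equation}\label{eq:Phi}
\Phi(\eps)=\max\Bigl\{0.2,\ c_{k'},\ \max_{1\le j\le k'}\bigl(c_j+(j+1)d_j-J(d_j)\bigr)\Bigr\}.
\end{equation}
At $\eps=\eps_k$, both adjacent orders have $d_j=p^{j-1-k}-1$. They give the following rounded values.
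\[
\begin{array}{c|ccccccccc}
k&2&3&4&5&6&7&8&9&10\\\hline
\eps_k&.19806&.11852&.07809&.05506&.04080&.03139&.02487&.02018&.01670\\
\Phi&.2&.2&.2063&.2689&.3204&.3638&.4011&.4335&.4621\\
U&.0746&.0772&.0831&.0897&R_*&.0916&.0901&.0879&.0853
\end{array}
\]
For $k=6$, the maximum in \eqref{eq:Phi} is attained at $j=2$, which gives exactly \eqref{eq:R}. At the two outer ends, $\Phi(0.28)=0.28$ and $U(0.28)<0.085$, while $\Phi(0)=1+1/K-J(1/K)$ and $U(0)=1/K$. It remains to show that, on each of these intervals $[u,v]$, the maximum of $U$ is at an endpoint.

Let $I\in\{0,\dots,k-1\}$ be random with $\Pr(I=i)=p^i/N_k$. Then $\Pr(I\ge i+j)\le\Pr(I\ge i)\Pr(I\ge j)$. Summing over $i,j\ge1$ gives $\mathbb E[I(I-1)]\le2(\mathbb EI)^2$. This says $N_kN_k''\le2N_k'^2$, so $1/N_k$ is convex in $p$. Hence $L_k''\ge-2N_k'/N_k^2\ge-2$.

Next, let $A=N_j/N_k=\Pr(I<j)$. Its first derivative with respect to $\ln p$ is $\mathrm{Cov}(\mathbf 1_{I<j},I)\in[-(k-1)/4,0]$. Its second derivative is $\mathbb E[(\mathbf 1_{I<j}-A)(I-\mathbb EI)^2]$, which has absolute value at most $(k-1)^2/4$. Therefore, on $[u,v]$,
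\[
-c_j''\le M:=\frac{k^3}{4(1-v)^2}.
\]
So each $c_j$ exceeds its chord by at most $\frac M2(\eps-u)(v-\eps)$.

Now $\max_y(\psi-J)$ is nondecreasing in the prices, and it grows by at most $\delta$ when every price grows by at most $\delta$. Formula \eqref{eq:Phi} also applies to the chord prices, and it is convex in the prices. With $\ell$ the chord of $\Phi$ on $[u,v]$, it follows that
\[
U(\eps)\le\bar U(\eps):=L_k-h(\eps)+\eps\ell(\eps)+\tfrac{vM}2(\eps-u)(v-\eps),
\]
with equality at $u$ and $v$. The values above give $v\ell'\ge-\frac14$ and $2v+v^2M\le0.9$ on every interval. Hence
\[
v\bar U''\ge-2v+\log e-\tfrac12-v^2M>0.
\]
Thus $\bar U$ is convex, and $U\le\max\{1/K,R_*\}=\max\{1/m,R_*\}$.
\end{proof}

For Theorem \ref{thm:small}, put $\Delta(\theta)=\sigma-(1+\log\theta-\theta)$. The next lemma collects the one-variable inequalities that we need.

\begin{table}[t]
\centering
\caption{The functions of Lemma \ref{lem:num}. The entries are upper bounds at $p_0=s\log e$.}\label{tab:f}
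\begin{tabular}{c|c|l|r|r}
$i$&$s$&$f_i(p)$&$f_i(p_0)$&$|f_i'(p_0)|$\\\hline
1&1/8&$p^3/(1+p)$&.00497&.079\\
2&1/8&$p(1.055p-0.165)$&.00456&.216\\
3&1/8&$p(1.25p-0.204)$&.00387&.247\\
4&1/8&$p(0.287-1.4625p)$&.00420&.241\\
5&1/4&$p^5/(1+p)$&.00449&.059\\
6&1/4&$p^4/(1+p)-0.0255p$&.00325&.104\\
7&1/4&$p^3/(1+p)-0.088p$&.00275&.174\\
8&1/4&$0.875p^2/(1+p)-0.227p$&.00179&.176\\
9&1/4&$0.75p^2/(1+p)-0.204p$&$-.00187$&.141\\
10&1/4&$p(0.641p-0.2284)$&.00101&.234\\
11&1/4&$1.5p^2/(1+p)-0.3995p$&$-.00068$&.291\\
12&1/4&$0.0405p-0.339p^2/(4+2p)$&.00527&.008\\
13&1/4&$0.0845-0.2299p$&.00159&.230
\end{tabular}
\end{table}

\begin{lemma}\label{lem:num}
For $1\le\theta\le2$, the quantity $0.0057+\Delta(\theta)$ is at least $0.0039\,\theta$, and at least $f_i(\theta s)$ for each line of Table \ref{tab:f}.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:sigma}. The function $\Delta$ and its derivative vanish at $\log e$, and $\Delta''$ decreases. So $\Delta(\theta)/(\theta-\log e)^2$ decreases, and at $\theta=2$ it exceeds $0.277$. On $[s,2s]$ we have $f_i''\le2.5$ if $s=\frac18$, and $f_i''\le2$ if $s=\frac14$. Taylor's formula and maximization of a quadratic give
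\[
f_i(\theta s)-\Delta(\theta)\le f_i(p_0)+f_i'(p_0)^2/\kappa,
\]
with $\kappa=65$ for $s=\frac18$ and $\kappa=13.7$ for $s=\frac14$. The right side is below $0.0057$ in every line.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Fix a splitting of $P$. An exact splitting gives a prefix code of redundancy at most $\sigma$, so assume that it is inexact.

Every tree $T_0$ below is light and regular, has a complete root, and has degrees at most $7$. Lemma \ref{lem:type} at the lighter child of the root covers the \emph{default prices} $c_j=b_{j+1}$, which obey Row 1. In some steps we lower a few prices and cover them separately. All other prices keep their default values, and they remain covered. We will use one consequence of Lemma \ref{lem:type} repeatedly:
\begin{equation}\label{eq:quarter}
\text{a non-slave node of depth $2$ and weight at most $w$ covers } (c_2,c_4,c_6)=(w,\tfrac w2,\tfrac w4).
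\end{equation}
By \eqref{eq:cover} and \eqref{eq:id}, the claim for $m\ge8$ follows once
\begin{equation}\label{eq:goal}
pE-\Gamma\le0.0057+\Delta(\theta).
\end{equation}

\emph{Step 1: default prices.} If $s=\frac12$, then $p=1/(1+y)\le0.588$, so $y>0.7$ and $\theta<1.2$. Row 1 gives $pE\le0.023\theta$. The same bound holds if $s=\frac14$ and $y\ge\frac14$. For $\theta\le1.2$ we have $1+\log\theta-0.977\theta<0.0907$. This settles $s=\frac12$. It also settles the case $s=\frac14$, $y\ge\frac14$, $p\le0.3$.

If $s\le\frac14$, Row 1 gives excess at most $\sigma-\log(1-0.037)<1/7$. By (F1), nothing so far requires a degree above $5$. This proves the claim for $m=6,7$. From now on, $m\ge8$ and $s\le\frac14$.

\emph{Step 2: $s\in\{\frac14,\frac18\}$ and $y\le\frac14$.} Code $G$ by Row 1, and make the block a cap of the degree $j$ shown below. If $s=\frac14$, also lower $c_1$ to $\min\{\frac12,p(1+y)\}$.
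\[
\begin{array}{c|c|c|l|l}
s&\text{range of }y&j&\text{lowered prices}&\text{bound on }pE\\\hline
1/8&(0,\,0.055]&5&c_2=p(1+y),\ c_5=p^2/(1+p)&f_1\\
1/8&[0.055,\,1/4]&2&c_2=p(1+y)&\max\{f_2,f_3\}\\
1/4&(0,\,0.013]&7&c_3=p^2,\ c_5=p^3,\ c_7=p^4/(1+p)&f_5\\
1/4&[0.013,\,1/32]&5&c_3=p^2,\ c_5=p^3/(1+p)&f_6\\
1/4&[1/32,\,1/8]&3&c_3=p^2/(1+p)&f_7\\
1/4&[1/8,\,1/4]&2&c_2=p(1-y)/(1+p)&\max\{f_8,f_9\}
\end{array}
\]
Let $d\in\{1,2\}$ be the depth of the block, and apply Lemma \ref{lem:type} at $x$. Type $d$ costs at most $p(1+y)$ extra. For $1\le t\le j$, type $d+t$ costs at most $p(\hat c_{t-1}-c_j-(j-t)y)$ extra, by \eqref{eq:fine}. These bounds cover all the lowered prices. Moreover,
\[
E\le c_j+(j-1)y+y\log y+0.184y.
\]
The right side is convex in $y$, and evaluating it at the ends of each range gives the last column. Lemma \ref{lem:num} then gives \eqref{eq:goal}. From now on, $y\ge\frac14$ or $s\le\frac1{16}$.

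\emph{Step 3: some outer symbol $a$ has size $\frac12$.} Put $q=P(a)$, so that $\theta\le4q$. If $q\ge\frac12$, use Row 1. Otherwise use the combination of Rows 1 and 2 with $\bar c_1=\max\{q,0.38\}$, and take its entries as prices. Both rows satisfy $\bar c_1\bar c_i\le\bar c_{i+2}$ for $i=1,3,5$, and by convexity so does the combination. Hence Lemma \ref{lem:type} and \eqref{eq:fine}, applied at the leaf $a$, cover these prices.

We have $pE\le\theta\beta/4$, where we use $\alpha\le4\beta$ if $s\le\frac1{16}$. Keeping only the term of $a$ in $\Gamma$, we obtain
\begin{equation}\label{eq:half}
\varphi(T_0)\le1-q+q\log2q+(1-q)\log\theta-\theta(\tfrac12-\tfrac\beta4).
\end{equation}
Suppose $q\le0.41$. Then the right side increases for $\theta\le4q$, so it is at most $\sigma-\Delta(4q)+q\beta$. Here $q\beta=0.0151q$ if $q\le0.38$, and $q\beta\le f_{10}(q)$ otherwise. Lemma \ref{lem:num}, applied at $4q$, gives the claim.

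Suppose $q\ge0.41$. Maximizing \eqref{eq:half} over all $\theta$ gives
\[
\varphi(T_0)\le1-h(q)+(1-q)\bigl(\sigma-\log(1-\tfrac\beta2)\bigr)\le1-h(q)+(1-q)(\sigma+0.74\beta).
\]
The last function of $q$ is convex on $[0.41,0.5]$ and on $[0.5,0.588]$, and it is below $0.09$ at all three endpoints. From now on, all sizes are at most $\frac14$.

For the remaining steps, call an outer symbol \emph{low} if its density is at most $\frac23$, and \emph{high} otherwise. By the concavity of $g$, a set $W$ of outer symbols with total size $\tau$ satisfies
\begin{equation}\label{eq:gain}
\Gamma\ge0.339\,(P(W)-\tfrac{\theta\tau}2)\ \text{ if all are low},\qquad
\Gamma\ge0.169\,(\theta\tau-P(W))\ \text{ if all are high}.
\end{equation}

\emph{Step 4: $s\le\frac18$.} Both children of the root are complete, so some node of depth $2$ has weight at most $\frac14$. By \eqref{eq:quarter}, Row 3 is available. It gives $pE\le0.0039\theta$ if $s\le\frac1{32}$, and also if $s=\frac1{16}$ and $y\ge\frac14$. If $s=\frac1{16}$ and $y\le\frac14$, the block has depth $3$ and weight at most $\frac5{32}$. Lemma \ref{lem:type} then covers Row 5, which gives the same bound.

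Now let $s=\frac18$ and $y\ge\frac14$. The outer symbols have total size $\frac34$. So they contain a set of low symbols of size $\frac12$, or a set of high symbols of size $\frac14$. In the second case, pass to the remaining outer symbols. By \eqref{eq:gain}, either case gives a set of size $\frac12$ and weight at most
\[
\max\{2p,\ 1-3.25p\}+6\Gamma .
\]
Place this set below one child of the root, and let $w\le\frac12$ be the weight of the lighter child. Use the combination of Rows 3 and 4 with $\bar c_1=\max\{w,0.42\}$. Since $\bar c_2\ge w/2$, it is covered by Lemma \ref{lem:type} and \eqref{eq:quarter}. Thus $E\le0.026+0.45(\bar c_1-0.42)$.

If $p\le0.21$, this gives $pE-\Gamma\le\max\{0.026p,f_4(p)\}$, because $0.45\cdot6p<1$. If $p>0.21$, then $\theta>1.68$ and $pE\le0.062/4<\Delta(\theta)$. So \eqref{eq:goal} holds.

\emph{Step 5: $s=\frac14$, $y\ge\frac14$ and $p>0.3$.} The outer symbols have total size $\frac12$. Divide them into sets $W_1,W_2$ of size $\frac14$ so that all of $W_1$ is low or all of $W_2$ is high. Each set has weight between $p/2$ and $p$. Let $T^\circ$ be the tree in which the block is a join. It has $x,G,W_1,W_2$ at depth $2$, so Row 3 is available for it.

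For $X\in\{G,W_1\}$, let $T[X]$ have $x$ at depth $1$ as a cap of degree $1$ over the subtree of $X$, and the other two subtrees at depth $2$. Let $\omega$ be the smaller weight of those two. Then
\begin{equation}\label{eq:swap}
C(T[X])=C(T^\circ)+P(X)-p(1-c_1).
\end{equation}
Consider the tree of type $1$ that has $X$ and the subtree of weight $\omega$ below $01$, and has $x$ and the remaining subtree below $1$. It costs $p(1-c_1)+\omega$ more than $T[X]$. So for $T[X]$ we may take
\[
c_1=\frac{p+\omega}{1+p}\le\frac12 .
\]
If $\omega\le0.28$, Row 3 is available as well.

\emph{(i) All of $W_1$ is low.} Write $P(W_1)=p(\frac12+\delta)$. Then $0\le\delta\le\frac16$ and $\Gamma\ge0.339p\delta$.

If $y\le0.56$, use $T[G]$. From $1\ge p(\frac94+\delta)$ we get $\omega\le P(W_1)\le\frac8{29}<0.28$. Hence $E\le c_1+y\log y+0.123y\le c_1-0.3995$. Since $c_1\le p(\frac32+\delta)/(1+p)$ and $p/(1+p)\le0.339$, we obtain $pE-\Gamma\le f_{11}(p)$.

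If $y\ge0.56$, Row 3 gives $E\le0.0405$ for $T^\circ$. Put $\delta_0=p/(4+2p)$. If $\delta\ge\delta_0$, then $pE-\Gamma\le f_{12}(p)$. If $\delta<\delta_0$, use $T[W_1]$, for which $\omega\le\frac12(1-p(\frac32+\delta))<0.28$. By \eqref{eq:swap},
\[
C(T[W_1])-C(T^\circ)=p(c_1-\tfrac12+\delta)\le p\,\frac{2+p}{2+2p}(\delta-\delta_0)\le0.339p(\delta-\delta_0).
\]
So the excess is again at most $\sigma-\Delta(\theta)+f_{12}(p)$.

\emph{(ii) All of $W_2$ is high.} Then $\Gamma\ge0.169(p-P(W_2))$.

If $y\ge0.6$, use $T^\circ$, for which Row 3 gives $E\le0.032$. Since $p-P(W_2)\ge\max\{0,3.1p-1\}$, we obtain
\[
pE-\Gamma\le0.032p-0.0845(3.1p-1)\le f_{13}(p).
\]

If $y\le0.6$, use $T[G]$. Take Row 1 for $y\le\frac12$. Take Row 3 for $y>\frac12$, where $\omega\le\frac12(1-\frac32p)<0.28$. Put $\mu=1-p-py$. Since $\mu-2\omega=|2P(W_2)-\mu|$ and $p>0.3$,
\[
pc_1=\frac p2-\frac p{2(1+p)}(py+\mu-2\omega)\le\frac p2-0.115py-0.0845\,(2P(W_2)-\mu).
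\]
Therefore
\[
pE-\Gamma\le0.0845+p\,[\,0.2465-0.1995y+y\log y+y\Phi\,].
\]
The bracket is convex on each of the two ranges of $y$, and it is below $-0.24$ at $y=\frac14,\frac12,0.6$. Hence $pE-\Gamma\le f_{13}(p)$.

In each case of this step, Lemma \ref{lem:num} completes the proof.
\end{proof}

It remains to show that $R_*$ cannot be lowered.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $m\ge11$, and write $p=p_*$ and $\eps=1-p$. Take $c_1,\dots,c_6$ from \eqref{eq:run} with $k=6$, and extend them as follows:
\begin{gather*}
(c_1,\dots,c_6)\approx(.71610,\ .48457,\ .30329,\ .17019,\ .08333,\ .04080),\\
(c_7,\dots,c_{11})=\eps\cdot(.06,\ .03,\ .02,\ .011,\ .005),\qquad c_j=0\quad(j\ge12).
\end{gather*}
Put $F=c_1+2d_2=c_2+3d_2=1.17914\ldots$ and $A=(1-\eta)F\approx0.95747$. Since $d_2=\eta/(1-\eta)$, we have $H(Q_n)\to J(d_2)$. With $\Lambda=L_6+\eps F\approx0.3728$, this gives $\Lambda-H(P_n)\to R_*$. We will bound the cost of every tree from below and apply Lemma \ref{lem:price}.

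Call $\mathrm{depth}+c_{\deg}$ the \emph{value} of a master node. Permuting the symbols preserves the type of a tree, so we may assume that more likely symbols have no larger values. All prices are below $1$. Hence the most likely symbol is at depth $0$ whenever some symbol is, and the cost is at least the depth of that symbol.

\emph{Step 1: $Q_n$ in two trees.} For $0\le j\le\infty$, let $V_j(n)$ be the least cost of distributing the symbols of $Q_n$ over two trees, possibly empty, whose roots are at depths $0$ and $j$. For $j=\infty$ there is only one tree. Put $\gamma_j=F-\liminf_nV_j(n)\le F$. We claim that $\gamma_j\le\bar\gamma_j$, where
\[
\begin{array}{c|cccccccccccccc}
j&0&1&2&3&4&5&6&7&8&9&10&11&12\le j<\infty&\infty\\\hline
\bar\gamma_j&1&.78&.6&.42&.26&.115&.08&.05&.022&.0155&.01&.0045&.003&0
\end{array}
\]
Let $x$ be the most likely symbol of $Q_n$. The other symbols form $\eta Q_{n-1}$. According to the position of $x$, the number $\gamma_j$ is at most the largest of the following finitely many quantities.
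\begin{enumerate}
\item[(a)] $\eta\gamma_{j-i-1}-\tau_i$, if $x$ has depth $0$ and degree $1\le i<j$. Here $\tau_i=(1-\eta)c_i+\eta(i+1)-A$. We have $\tau_1=\tau_2=0$, $\tau_3>0.04$, $\tau_4>0.12$, and $\tau_i>0.23$ for $i\ge5$.
\item[(b)] $A-\eta j-(1-\eta)c_i+\eta\gamma_{i+1-j}$, if $j<\infty$ and $x$ has depth $0$ and degree $i\ge\max\{j,1\}$. Here and below, a leaf is included as $i=\infty$, with $c_\infty=0$.
\item[(c)] $F-1$, if $j\le4$ and $x$ has positive depth; and $F-2$, if $x$ has depth at least $2$.
\item[(d)] $A-1-(1-\eta)c_i+\eta\gamma_{\min\{i,j-2\}}$, if $j\ge5$ and $x$ has depth $1$ and degree $i$.
\end{enumerate}
For (d), note that the other symbols lie in subtrees rooted at depths $1$, $i+2$ and $j$. The last two can be joined under a root of depth $\min\{i+1,j-1\}$ without increasing any depth.

When $\bar\gamma$ is substituted for $\gamma$, each quantity is at most $\bar\gamma_j$:
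\begin{itemize}
\item Quantity (a) is at most $\eta$ for $j\le4$, and at most $\eta\bar\gamma_{j-3}$ for $j\ge5$.
\item Quantity (b) is at most $.962,\ .779,\ .597,\ .416,\ .255,\ .098$ for $j=0,\dots,5$, and it is negative for $j\ge6$.
\item In (c), $F-1<0.18$ and $F-2<0$.
\item Quantity (d) is below $0.04$ for $j=5,6$, and it is negative for $j\ge7$.
\end{itemize}
Hence $\delta=\sup_j(\gamma_j-\bar\gamma_j)$ satisfies $\delta\le\eta\max\{\delta,0\}$. So $\delta\le0$, which is the claim.

\emph{Step 2: $Q_n$ in a tree of type $t\ge1$.} Let $F+D_t$ be the limit inferior of the least cost of such a tree. Put $D_0=1$, which accounts for a tree whose root is a slave-1 node. Step 1 gives $D_t\ge0$ and $D_1\ge1-\bar\gamma_1=0.22$.

Let $t\ge2$. If $x$ is at the root, its degree satisfies $1\le i\le t-1$, and the limiting cost is at least $F+\tau_i+\eta D_{t-i-1}$. Otherwise, (c) and (d) with $j=\infty$ show that it is at least $F+0.033$.

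For $t=2$ we improve $0.033$ to $0.064$. We may assume that $x$ is at the node $1$. If its degree is between $1$ and $5$, then (d) gives at least $F+0.088$. Otherwise, every other symbol lies in the subtree at $01$, in the subtree at $001$, or at depth at least $8$. Let $2+V$ be the mean value of these symbols, and let $n\ge3$. There are four possibilities.
\begin{itemize}
\item If $01$ and $001$ are not both master nodes, then $V\ge2\eta$.
\item If both are, and $01$ has degree $1$ or $2$, then $V\ge(1-\eta)c_2$.
\item If both are, and $001$ has degree $1$, then $V\ge\eta(1-\eta)(1+c_1)+2\eta^2$.
\item In the remaining case, all further symbols have depth at least $6$, and $V\ge\eta+3\eta^2$.
\end{itemize}
Thus $V\ge0.294$, and the cost is at least $1+1.294\eta>F+0.064$.

Successively we obtain $D_2\ge0.064$, $D_3\ge0.033$, $D_4\ge0.012$ and $D_5\ge0.006$. Therefore
\begin{equation}\label{eq:D}
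\eps D_t\ge c_{t+6}\qquad(t\ge1).
\end{equation}

\emph{Step 3: trees for $P_n$.} All bounds in this step hold up to $o(1)$ as $n\to\infty$, uniformly over the trees. Let $a$ be the symbol of probability $p$.

Consider a tree of type $j\ne1$. If $a$ is not at the root, the cost is at least $1>\Lambda+c_j$. Suppose that $a$ is at the root with degree $i$, and put $\xi_i=pc_i+(i+1)\eps-L_6$. By \eqref{eq:bell} and $L_6=(7+p)\eps$, we have $\xi_i=c_{i+1}-\eps$ for $i\le5$, and $\xi_i\ge0$ for all $i$. So for $j=0$ the cost is at least $\Lambda$. For $j\ge2$ it is at least $\Lambda+\xi_i+\eps D_{j-i-1}$. This is at least $\Lambda+c_j$ in each of the possible cases:
\begin{itemize}
\item If $i=j-1$, then $\xi_i+\eps\ge c_j$.
\item If $i\le\min\{4,j-2\}$, then $\xi_i\ge c_{i+2}\ge c_j$, because $d_{i+2}\ge d_6=\eps/p$.
\item If $5\le i\le j-2$, then $1\le j-i-1\le j-6$, and \eqref{eq:D} applies.
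\end{itemize}

Now consider a tree of type $1$. Its cost is at least $2$ unless $a$ is at the node $1$. If $a$ is there with degree $i$, the other symbols lie in subtrees rooted at depths $2$ and $i+2$. By Step 1, the cost is at least
\[
p(1+c_i)+\eps(2+F-\bar\gamma_i)=\Lambda+c_1+pc_i-\eps\bar\gamma_i .
\]
We have $pc_i\ge\eps\bar\gamma_i$ for $1\le i\le11$ and for leaves. So if $m\le12$, Lemma \ref{lem:price} gives $L\ge\Lambda-o(1)$ for every code.

If $m\ge13$, it gives $L\ge\Lambda-0.003\eps\pi_1-o(1)$. Every codeword of $T_1$ is nonempty, so $\pi_1\le L$. Hence $L\ge\Lambda-0.003\eps\Lambda-o(1)$, and $0.003\eps\Lambda<5\cdot10^{-5}$.
\end{proof}

\section{Conclusion}\label{sec:end}
The worst-case redundancy of optimal binary AIFV-$m$ codes is $1/m$ for $m\le10$ and $R_*=0.09184\ldots$ for $m=11,12$. For all larger $m$ it stays within $5\cdot10^{-5}$ of $R_*$.

Its exact value for $m\ge13$ remains open. The loss in our lower bound has a single origin: in $T_1$, the dominant symbol may take a high degree and hold very unlikely symbols below it. It also remains open to find the exact worst case for each value of $p_{\max}$. In particular, we do not know whether the bound of Theorem \ref{thm:small} can be lowered to $\sigma+o(1)$ as $m\to\infty$.

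\end{document}
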